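\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\HH}{\mathcal H}
\newcommand{\dd}{\,\mathrm d}

\title{Optimal estimation of smooth multiplicative hazards under arbitrary exposure, with a P\'olya threshold in the Lexis diagram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of proportional hazards with nonparametric components assumes that exposure has a well-behaved density. We remove this assumption. We consider survival data with a fixed number of possibly time-dependent covariates, and log-components in a known H\"older ball of order $\beta>1$. For any continuous linear functional of the log-hazard we construct one estimator that is minimax, up to a constant, under every covariate and filtering mechanism. If the hazard is identified, the estimator gives asymptotically valid equal-tailed confidence intervals. At log-linear hazards their length comes arbitrarily close to an asymptotic lower bound, constant included.

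We then find the minimax rate for the age effect in the age--period model, for every distribution of entry ages whose range does not exceed the follow-up time, assuming that all cohorts remain under observation. With finitely many cohorts the exposure lives on finitely many lines. For $\beta=2$ the best possible rate is $n^{-1/3}$ with three cohorts and $(\log n/n)^{2/5}$ with four. Five cohorts, at almost any entry ages, give the one-dimensional rate $n^{-2/5}$. In that case, at almost every age, the efficiency relative to an oracle equals the probability that a random walk associated with backfitting never returns.
\end{abstract}

\section{Introduction}

A structured model allows a surface to be estimated where it has not been observed. We study the proportional hazard model
\begin{equation}\label{model}
\alpha(t,z)=\alpha_0(t)\alpha_1(z_1)\cdots\alpha_d(z_d),
\end{equation}
whose factors are smooth, positive and otherwise unknown. If each factor can be learned from the region under observation, their product forecasts the hazard on a whole rectangle. This is the idea of in-sample forecasting (Lee et al., 2015). Following Stone (1985), one hopes to learn each factor as accurately as a function of one variable.

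Model \eqref{model} has been estimated by (i) splines (Huang, 1999), (ii) marginal integration (Linton et al., 2003), (iii) global partial likelihood (Lin et al., 2016) and (iv) smooth backfitting (Hiabu et al., 2021). The last paper is our starting point. It extends the method of Mammen et al.\ (1999) to hazards and obtains a normal limit at the rate $n^{-2/5}$, allowing triangular supports. Its assumptions include a smooth exposure density that is bounded below on its support, bounded bivariate occurrence densities, and integrability conditions at the corners.

These conditions are sufficient. They leave open how much a given pattern of exposure reveals about the hazard, and how little exposure is enough for the one-dimensional rate. Time-dependent covariates make the question pressing, because their exposure need not have a density. In the Lexis diagram (Keiding, 1990), everyone born on the same date moves along the same line.

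We answer the first question for all patterns of exposure. We assume that $d$ is fixed, that each individual has at most one event, and that the $\log\alpha_j$ lie in a known H\"older ball of order $\beta>1$. Theorem~\ref{thm:risk} shows that the minimax risk of a linear functional of $\log\alpha$ is a modulus of continuity of the exposure measure, up to constants that do not depend on that measure. One estimator attains it without knowing the measure or its support. Theorem~\ref{thm:ci} gives confidence intervals whenever the hazard is identified, with the sharp constant at log-linear hazards.

We answer the second question for the two-way age--period model (Efron, 2002), when entry ages range over no more than the follow-up time and all cohorts remain under observation. Theorem~\ref{thm:lexis} gives the minimax rate for every distribution $\nu$ of entry ages. The one-dimensional rate holds if and only if the characteristic function of $\nu$ satisfies
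\[
\int_1^M\{1-|\widehat\nu(s)|^2\}^{-3/2}\dd s=O(M).
\]
This fails for every choice of at most four cohorts, and holds for almost every choice of five or more (Corollary~\ref{cor:polya}). A surface can therefore be recovered at the one-dimensional rate from five parallel lines. The number five reflects P\'olya's recurrence theorem. Backfitting alternates between age and period, and with $k$ cohorts this alternation is a random walk on a graph resembling $\mathbb Z^{k-2}$. Under a Diophantine condition, Theorem~\ref{thm:escape} identifies the statistical efficiency with the escape probability of this walk.

Moduli of continuity were developed by Donoho and Liu (1991) for convex families of distributions, and by Donoho (1994) and Armstrong and Koles\'ar (2018) for Gaussian regression with a known design. Our weights follow Donoho's construction, combined with a pilot fit as in Hirshberg and Wager (2021). The closest result for unknown random designs is by Mou et al.\ (2023). In regression, they prove a modulus lower bound for symmetric convex classes, and attain it for balls in reproducing kernel Hilbert spaces under regularity conditions. These results do not cover \eqref{model}. The intensity is nonlinear in the parameter, and one cannot condition on the exposure because it depends on the events. Diophantine approximation is known to govern rates in boxcar deconvolution (Johnstone and Raimondo, 2004; De Canditiis and Pensky, 2006), and our counting arguments are of the same kind. For finite two-way layouts, the link between variances and electrical networks appears in Tjur (1991); see also Jochmans and Weidner (2019).

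Section 2 sets up the model and Section 3 defines the estimator. Section 4 states its properties under arbitrary exposure. Section 5 treats the Lexis diagram. All proofs are in the Appendix.

\section{Aalen's multiplicative intensity model}

The data are $n$ independent copies of $(N(t),Y(t),Z(t))$, $t\in[0,1]$. Here $N$ is a counting process, $Y$ is a predictable at-risk indicator, and $Z$ is a predictable covariate process; see Andersen et al.\ (1993). The process $X(t)=(t,Z(t))$ takes values in $\mathcal R=[0,1]\times\prod_{j=1}^d[0,R_j]$.

Fix $\beta>1$ and $B,L>0$. Let $[g]_\beta$ be the H\"older constant, of order $\beta-\lceil\beta\rceil+1$, of the derivative $g^{(\lceil\beta\rceil-1)}$. Put
\[
\HH=\Big\{x\mapsto\sum_{j=0}^d f_j(x_j):\ \|f_j\|_\infty\le B,\ [f_j]_\beta\le L\Big\}.
\]
We assume throughout:
\begin{description}
\item[A1] $N$ has at most one jump and has intensity $\alpha(X(t))Y(t)$.
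\item[A2] $\eta=\log\alpha$ belongs to $\HH$.
\end{description}
The target is $\ell(\eta)$, where $\ell$ is a continuous linear functional on $C(\mathcal R)$ that is not identically zero on $\HH$. Examples are a centred component at a point, a log hazard ratio, and the forecast $\eta(x)$ at any $x\in\mathcal R$, observed or not.

\subsection{Observation schemes}

We need to vary the hazard while keeping the other mechanisms fixed. An \emph{observation scheme} is any law $P_0$ that satisfies [A1] with $\alpha\equiv1$. For $\eta\in\HH$ define
\begin{equation}\label{tilt}
\frac{\mathrm dP_\eta}{\mathrm dP_0}=\exp\Big\{\int_0^1\eta(X)\dd N-\int_0^1(e^{\eta(X)}-1)Y\dd t\Big\}.
\end{equation}
This density is bounded above and away from zero. By Girsanov's theorem (Br\'emaud, 1981, Chapter VI), $N$ has intensity $e^{\eta(X)}Y$ under $P_\eta$. Inverting \eqref{tilt} shows that every law satisfying [A1]--[A2] arises in this way. Left truncation, right censoring, intermittent observation and internal covariates are all included.

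Write $\mu(g)=\int g\dd\mu$ for a measure $\mu$. The exposure and occurrence measures are
\[
\mu_\eta(g)=\mathbb E_\eta\int_0^1g(X)Y\dd t,\qquad O_\eta(g)=\mu_\eta(\alpha g).
\]
Both lie between constant multiples of $\mu=\mu_0$. Define the modulus
\begin{equation}\label{modulus}
\omega_\eta(\varepsilon)=\max\{\ell(f):f\in\HH,\ O_\eta(f^2)\le\varepsilon^2\},\qquad\omega=\omega_0.
\end{equation}
The class $\HH$ is compact, convex and symmetric. Rescaling $f$ gives $\omega_\eta(t\varepsilon)\le t\,\omega_\eta(\varepsilon)$ for $t\ge1$, and so $\omega_\eta\asymp\omega$.

\section{Estimation}

Fix $\kappa\in(0,1/3]$ and $q>0$. The number $q$ will be a normal quantile. Split the sample into two parts of size $\lfloor\kappa n\rfloor$ and a third part of size $n'=n-2\lfloor\kappa n\rfloor$. Let $\widehat O_r(g)$ and $\widehat E_r(g)$ be the averages of $\int g(X_i)\dd N_i$ and $\int g(X_i)Y_i\dd t$ over part $r$. These are unsmoothed occurrence and exposure.

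\subsection{First step: The pilot estimator}

With $c_0=e^{-(d+1)B}/4$, let $\widetilde\eta$ minimize
\[
D(h)=\max_{f\in2\HH}\big\{\widehat O_1(f^3)-\widehat E_1(e^hf^3)-c_0\widehat E_1(f^4)\big\}
\]
over $h\in\HH$, and put $\widetilde\alpha=e^{\widetilde\eta}$. Like the test-based estimators of Birg\'e (1983), the pilot is the candidate against which the data provide the least evidence. The powers are chosen to control the fourth moment of its error.

\subsection{Second step: The weighted estimator}

Put $\widetilde O(g)=\widehat E_2(\widetilde\alpha g)$ and solve the convex problem
\begin{equation}\label{program}
\widehat\omega=\max\{\ell(f):f\in\HH,\ n'\widetilde O(f^2)\le q^2\}.
\end{equation}
Let $\widehat f$ be a solution. Since $f=0$ is strictly feasible, there is a multiplier $\widehat\lambda\ge0$ such that $\widehat f$ maximizes $\ell(f)-\widehat\lambda n'\widetilde O(f^2)/2$ over $\HH$, and such that $n'\widetilde O(\widehat f^2)=q^2$ if $\widehat\lambda>0$. All optimizers are chosen measurably. The estimator is
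\begin{equation}\label{estimator}
\widehat\ell=\widehat\lambda n'\big\{\widetilde O(\widehat f\,\widetilde\eta)+\widehat O_3(\widehat f)-\widehat E_3(\widetilde\alpha\widehat f)\big\}.
\end{equation}

\subsection{Interpretation as relaxed backfitting}

The first-order condition for $\widehat f$ and the symmetry of $\HH$ give
\begin{equation}\label{kkt}
\big|\ell(g)-\widehat\lambda n'\widetilde O(\widehat fg)\big|\le\widehat\omega-\widehat\lambda q^2\qquad\text{for all }g\in\HH.
\end{equation}
Setting the left side to zero for all additive $g$ would give a linear backfitting equation, of the kind used by Hiabu et al.\ (2021) to analyse their estimator. Under general exposure that equation may have no solution. Inequality \eqref{kkt} replaces it and bounds the resulting bias.

The estimator requires $\beta$, $B$ and $L$, but no information on the observation scheme. Its purpose is to establish what accuracy is possible. We do not provide a fast algorithm for the pilot, and we do not claim that smooth backfitting itself has the properties below.

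\section{Finite-sample and asymptotic properties}

Let $r_n^2=\inf_{\check\ell}\sup_{\eta\in\HH}\mathbb E_\eta\{\check\ell-\ell(\eta)\}^2$. The infimum includes estimators that know the observation scheme.

\begin{theorem}\label{thm:risk}
Assume [A1]--[A2]. There are constants $c,C>0$, depending only on $\mathcal R,\beta,B,L,\kappa,q$, such that for every observation scheme, every $\ell$ and every $n\ge1/\kappa$,
\[
c\,\omega^2(n^{-1/2})\le r_n^2\le\sup_{\eta\in\HH}\mathbb E_\eta\{\widehat\ell-\ell(\eta)\}^2\le C\,\omega^2(n^{-1/2}).
\]
\end{theorem}

If $\mu$ dominates a multiple of Lebesgue measure, the interpolation inequality \eqref{interp} below gives $\omega(n^{-1/2})\lesssim n^{-\beta/(2\beta+1)}$. This is the familiar rate, obtained with no smoothness of the exposure.

Call a scheme \emph{identifying} if $f\in\HH$ and $\mu(f^2)=0$ imply $f\equiv0$ on $\mathcal R$. This says exactly that distinct hazards have distinct laws. Let $\Phi$ be the standard normal distribution function.

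\begin{theorem}\label{thm:ci}
Assume [A1]--[A2] and fix an identifying scheme.
\begin{enumerate}
\item[(a)] For each choice of sign,
\[
\limsup_{n\to\infty}\ \sup_{\eta\in\HH}P_\eta\big[\pm\{\widehat\ell-\ell(\eta)\}>\widehat\omega\big]\le\Phi(-q).
\]
Moreover, $\widehat\omega/\omega_\eta(q/\sqrt{n'})\to1$ in probability, uniformly in $\eta\in\HH$.
\item[(b)] Let $[\underline\ell_n,\overline\ell_n]$ be intervals whose two one-sided error probabilities are each at most $\Phi(-q)+o(1)$, uniformly over $\HH$. Let $\eta$ have components with $\|\eta_j\|_\infty<B$ and $[\eta_j]_\beta\le(1-\tau)L$, where $0<\tau\le1$. Then for every $0<\vartheta<\tau$,
\[
\limsup_{n\to\infty}P_\eta\big\{\overline\ell_n-\underline\ell_n\le2\vartheta\,\omega_\eta(q/\sqrt n)\big\}<1.
\]
\end{enumerate}
\end{theorem}

For log-linear hazards with $\|\eta_j\|_\infty<B$ we may take $\tau=1$. These are Cox models with a Gompertz baseline. We also have $\omega_\eta(q/\sqrt{n'})\le(1-2\kappa)^{-1/2}\omega_\eta(q/\sqrt n)$, with $\kappa$ as small as we like. Hence the intervals $\widehat\ell\pm\widehat\omega$ show that the constant in (b) is sharp at these hazards. Controlling the two error probabilities separately follows Huber (1968).

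The theorem applies, for instance, at the corners of a triangular support. The marginal occurrence vanishes there, and the limit theorem of Hiabu et al.\ (2021) excludes such points.

The main difficulty in the proof is the linearization of the exponential. Existing arguments use the inverse of the backfitting operator, which may now be unbounded or fail to exist. We show instead that $\mu\{(\widetilde\eta-\eta)^4\}=O_P(1/n)$ under every scheme. The linearization error then has $L^2(\mu)$-norm $O_P(n^{-1/2})$. It is no larger than the noise, however ill-posed the problem is.

\section{In-sample forecasting in the Lexis diagram}

Let $t$ be calendar time and let the first covariate be age, so that $Z_1(t)=t+a$ for an individual aged $a$ at time zero. Let $\nu$ be a probability measure on $[0,p]$ whose support contains $0$ and $p$, where $0<p\le1$. Take $R_1=1+p$ and assume:
\begin{description}
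\item[A3] $\mu$ lies between two positive multiples of the image of $\mathrm dt\,\nu(\mathrm da)\,\mathrm dz_2\cdots\mathrm dz_d$ under the map $(t,a,z_2,\dots,z_d)\mapsto(t,t+a,z_2,\dots,z_d)$.
\end{description}
For $d=1$ this holds if $a$ has law $\nu$ and $P_0\{Y(t)=1\mid a\}$ is bounded away from zero.

Fix $J=[y_1,y_2]\subset[0,1+p]$ with $y_1<y_2$, $\nu([0,y_1])>0$ and $\nu([y_2-1,p])>0$. Every interval with $0<y_1<y_2<1+p$ qualifies. For $x\in J$, the target is the centred age effect
\[
\ell(\eta)=\eta_1(x)-\frac1{|J|}\int_J\eta_1(y)\dd y.
\]
Differences of such values carry the hazard of an observed cohort over to an unobserved one. In this section constants may depend on $\nu$, $J$ and the bounds in [A3].

\subsection{Arbitrary entry ages}

With $\widehat\nu(s)=\int e^{isa}\nu(\mathrm da)$, put
\[
\Psi(s)=1-|\widehat\nu(s)|^2,\qquad G(M)=\int_1^M\Psi(s)^{-3/2}\dd s\in[M-1,\infty].
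\]

\begin{theorem}\label{thm:lexis}
Assume [A1]--[A3]. Let $M_n$ be the smallest integer $M\ge2$ with $M^{2\beta}G(M)\ge n$. Then
\[
r_n\asymp M_n^{-\beta}.
\]
In particular, $r_n\asymp n^{-\beta/(2\beta+1)}$ if and only if $G(M)=O(M)$.
\end{theorem}

\subsection{Finitely many cohorts}

Now let $\nu$ consist of $k$ atoms $0=a_1<\dots<a_k=p$. Put $\theta=(a_2/p,\dots,a_{k-1}/p)$, and let $\|m\theta\|$ be the distance from $m\theta$ to $\mathbb Z^{k-2}$ in the maximum norm. We say that $\theta$ has \emph{type} $\gamma$ if $\inf_{m\ge1}m^\gamma\|m\theta\|>0$.

By the Borel--Cantelli lemma, almost every $\theta$ has type $\gamma$ for each $\gamma>1/(k-2)$. The ages $a_g=p(2^{(g-1)/(k-1)}-1)$ give type $1/(k-2)$, because $1$ and the coordinates of $\theta$ then form a basis of a real number field (Schmidt, 1980, Chapter II).

\begin{corollary}\label{cor:polya}
Assume [A1]--[A3] with $k$ cohorts. If $k=2$, then $r_n$ is bounded away from zero. For $k\ge3$ and every choice of entry ages,
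\[
r_n\gtrsim
\begin{cases}
n^{-\beta/(2\beta+2)},&k=3,\\
(\log n/n)^{\beta/(2\beta+1)},&k=4,\\
n^{-\beta/(2\beta+1)},&k\ge5.
\end{cases}
\]
These rates are attained if $\theta$ has type $1$, type $1/2$, and some type $\gamma<1/2$, respectively. For $k\ge5$ the last condition holds for almost all entry ages.
\end{corollary}

\subsection{Efficiency as an escape probability}

Fix $\eta\in\HH$, and let $o_g(t)$ be the density in calendar time of the part of $O_\eta$ that belongs to cohort $g$. Form a bipartite graph whose vertices are the times in $[0,1]$ and the ages in $[0,1+p]$. Join time $t$ to age $t+a_g$ by an edge of weight $o_g(t)$. The total weight $O_1(x)$ at age $x$ is the marginal occurrence density.

The \emph{backfitting walk} moves along edges with probabilities proportional to their weights. Its transitions are the conditional laws of age given time and of time given age, which are the kernels of the linear backfitting equations. Let $\pi(x)$ be the probability that the walk started at age $x$ never returns there.

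An oracle who knows all other components faces the modulus $\omega_\eta^{\rm or}$, obtained by restricting \eqref{modulus} to functions of age alone. Put
\[
K=\sup\Big\{g(0):\ g:\mathbb R\to\mathbb R,\ [g]_\beta\le L,\ \int g^2\le1\Big\}.
\]

\begin{theorem}\label{thm:escape}
Assume [A1]--[A3] with $k\ge5$ cohorts and $\theta$ of type $\gamma<1/2$. For almost every $x\in J$ we have $\pi(x)>0$ and, as $\varepsilon\to0$,
\[
\omega_\eta(\varepsilon)\sim K\Big\{\frac{\varepsilon^2}{\pi(x)O_1(x)}\Big\}^{\beta/(2\beta+1)},\qquad
\omega^{\rm or}_\eta(\varepsilon)\sim K\Big\{\frac{\varepsilon^2}{O_1(x)}\Big\}^{\beta/(2\beta+1)}.
\]
The scheme is identifying, so Theorem~\ref{thm:ci} applies.
\end{theorem}

Measured by the modulus, and thus by interval length, $n$ individuals are worth $\pi(x)n$ individuals in the oracle problem. This also gives an informal reading of Corollary~\ref{cor:polya}. The walk visits ages $x+\sum_{g\ge2}m_ga_g$ with integers $m_g$. Since ages are bounded, it is confined to a slab of $\mathbb Z^{k-1}$, which behaves like $\mathbb Z^{k-2}$. By P\'olya's theorem, transience begins at $k-2=3$.

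\section*{Appendix}
\appendix

\section{Auxiliary results}

Put $A=2(d+1)B$, a bound for all functions in $2\HH$. This class has $u$-nets in the supremum norm with log-cardinality $\lesssim u^{-1/\beta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The next lemma is a chaining bound with an offset, in the sense of Liang et al.\ (2015). We threshold the links of the chain so that they vanish wherever $f$ is small.

\begin{lemma}\label{lem:chain}
Let $S$ be a random finite signed measure and $T$ a random finite measure on $\mathcal R$. Suppose that
\begin{equation}\label{mgf}
\mathbb E\exp\{S(g)-C_0T(g^2)\}\le1\qquad\text{for every Borel function }g\text{ with }|g|\le1.
\end{equation}
For $r\in\{1,2,3,4\}$ and $\vartheta>0$ there is a nondecreasing random function $W\ge0$ such that
\[
|S(f^r)|\le\vartheta\,T(|f|^{2r-1})+W(\|f\|_\infty)\qquad\text{for all }f\in2\HH,
\]
and
\begin{equation}\label{moments}
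\{\mathbb EW(\rho)^s\}^{1/s}\le C_s\rho^{1-1/\beta},\qquad s\ge1,\quad0\le\rho\le A.
\end{equation}
The constant $C_s$ depends only on $s$, $\vartheta$, $C_0$ and $\HH$.
\end{lemma}

\begin{proof}
Let $\sigma_l=A2^{-l}$, and let $h_l$ be a nearest point to $f$ in a fixed $\sigma_l$-net. Put $f_{(l)}=\operatorname{sign}(h_l)(|h_l|-2\sigma_l)_+$. Then
\[
|f_{(l)}-f|\le3\sigma_l,\qquad|f_{(l)}|\le(|f|-\sigma_l)_+.
\]
In particular $f_{(0)}=0$. Hence $f^r=\sum_{l\ge1}g_l$ uniformly, where $g_l=f_{(l)}^r-f_{(l-1)}^r$ and
\[
|g_l|\le9r\sigma_l|f|^{r-1}1\{|f|>\sigma_l\},\qquad\sum_lg_l^2/\sigma_l\le162r^2|f|^{2r-1}.
\]
As $f$ varies, $g_l$ ranges over a finite set $\mathcal G_l$ with $\log|\mathcal G_l|\lesssim2^{l/\beta}$. Choose $c>0$ with $9rA^{r-1}c\le1$ and $162r^2C_0c\le\vartheta$, and set
\[
V_l=\max_{g\in\pm\mathcal G_l}\big\{S(cg/\sigma_l)-C_0T(c^2g^2/\sigma_l^2)\big\}_+.
\]
By \eqref{mgf}, $\mathbb Ee^{V_l}\le1+2|\mathcal G_l|$. So $V_l$ has $L^s$-norm at most $C_s2^{l/\beta}$. By construction,
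\[
|S(g_l)|\le C_0c\,T(g_l^2)/\sigma_l+\sigma_lV_l/c.
\]
Sum this over the $l$ with $\sigma_l<\|f\|_\infty$, since the other $g_l$ vanish. The claim follows with $W(\rho)=c^{-1}\sum_{\sigma_l<\rho}\sigma_lV_l$, which satisfies \eqref{moments} because $\beta>1$.
\end{proof}

We use \eqref{mgf} in two cases. Let $m=\lfloor\kappa n\rfloor$.

First, take $S(g)=m\{\widehat O_1(g)-\widehat E_1(\alpha g)\}$ and $T=m\widehat E_1$. The variable $\exp\{\int g(X)\dd N-\int(e^{g(X)}-1)\alpha(X)Y\dd t\}$ has mean one, and $e^u-1-u\le u^2$ for $|u|\le1$. So \eqref{mgf} holds with $C_0=e^{(d+1)B}$.

Second, for a fixed function $v$ with $|v|\le1$ and $r\in\{1,2\}$, take $S(g)=m(\widehat E_r-\mu_\eta)(gv)$ and $T(g)=m\mu_\eta(gv^2)$. The variable $U=\int(gv)(X)Y\dd t$ satisfies $|U|\le1$ and $\mathbb EU^2\le\mu_\eta(g^2v^2)$. Since $\mathbb Ee^U\le\exp(\mathbb EU+\mathbb EU^2)$, condition \eqref{mgf} holds with $C_0=1$.

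Write $\delta=\eta-\widetilde\eta\in2\HH$. Apply the lemma in the first case, and in the second case with $v$ proportional to $1$, $\widetilde\alpha$ and $\widetilde\alpha\delta$. For the last two choices, condition on part 1 of the sample. Since $m\asymp n$, we obtain one nondecreasing $W$ satisfying \eqref{moments} such that, for all $f\in2\HH$,
\begin{align}
n|\widehat O_1(f^3)-\widehat E_1(\alpha f^3)|&\le\tfrac12c_0\,n\widehat E_1(f^4)+W(\|f\|_\infty),\label{e1}\\
n\mu_\eta(f^4)&\le2n\widehat E_1(f^4)+W(\|f\|_\infty),\label{e2}\\
n|\widetilde O(f^2)-\mu_\eta(\widetilde\alpha f^2)|&\le\frac{\|f\|_\infty}{2A}\,n\mu_\eta(\widetilde\alpha f^2)+W(\|f\|_\infty),\label{e3}\\
n|\widetilde O(\delta f)-\mu_\eta(\widetilde\alpha\delta f)|&\le n\mu_\eta(\delta^2|f|)+W(\|f\|_\infty).\label{e4}
\end{align}
The constants depend neither on $\eta$ nor on the scheme.

We also use the following interpolation inequality. On an interval of length at least one,
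\begin{equation}\label{interp}
\|g\|_\infty\lesssim[g]_\beta M^{-\beta}+M^{1/2}\|g\|_2,\qquad M\ge1.
\end{equation}
To see this, replace $g$ by a Taylor polynomial on an interval of length $1/M$, and use the equivalence of norms on polynomials of fixed degree.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:risk}}

\emph{The pilot.} Use $f=\delta$ in $D(\widetilde\eta)$ and $f=-\delta$ in $D(\eta)$. Since $(\alpha-\widetilde\alpha)\delta^3\ge4c_0\delta^4$,
\[
2D(\eta)\ge D(\widetilde\eta)+D(\eta)\ge\widehat E_1\{(\alpha-\widetilde\alpha)\delta^3\}-2c_0\widehat E_1(\delta^4)\ge2c_0\widehat E_1(\delta^4).
\]
By \eqref{e1}, $nD(\eta)\le W(A)$. Therefore \eqref{e2} gives
\begin{equation}\label{pilot}
n\mu_\eta(\delta^4)\lesssim nD(\eta)+W(\|\delta\|_\infty)\lesssim W(A).
\end{equation}

\emph{The weights.} By \eqref{e3}, every $f$ that is feasible in \eqref{program} satisfies
\begin{equation}\label{feasible}
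n\mu_\eta(f^2)\lesssim1+W(A).
\end{equation}
Hence $\widehat\omega\lesssim\{1+W(A)\}^{1/2}\omega(n^{-1/2})$. Also $\widehat\lambda\le\widehat\omega/q^2$, by \eqref{kkt}.

\emph{The error.} Applying \eqref{kkt} with $g=\eta$ gives
\begin{equation}\label{expansion}
\widehat\ell-\ell(\eta)=\Delta+\widehat\lambda(\xi+R),\qquad|\Delta|\le\widehat\omega-\widehat\lambda q^2,
\end{equation}
where $\Delta=\widehat\lambda n'\widetilde O(\widehat f\eta)-\ell(\eta)$ and
\begin{align*}
\xi&=n'\big[\widehat O_3(\widehat f)-\widehat E_3(\widetilde\alpha\widehat f)-\mu_\eta\{(\alpha-\widetilde\alpha)\widehat f\}\big],\\
R&=n'\mu_\eta\{\widetilde\alpha(e^\delta-1-\delta)\widehat f\}+n'\{\mu_\eta(\widetilde\alpha\delta\widehat f)-\widetilde O(\delta\widehat f)\}.
\end{align*}
By \eqref{e4} and the Cauchy--Schwarz inequality,
\begin{equation}\label{remainder}
|R|\lesssim\{n\mu_\eta(\widehat f^2)\}^{1/2}\{n\mu_\eta(\delta^4)\}^{1/2}+W(\|\widehat f\|_\infty)\lesssim1+W(A).
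\end{equation}
Given parts 1 and 2, $\xi$ is a centred sum of $n'$ independent copies of
\begin{equation}\label{summand}
\int\widehat f(X)\{\mathrm dN-\alpha(X)Y\dd t\}+\int\{(\alpha-\widetilde\alpha)\widehat f\}(X)Y\dd t.
\end{equation}
The first term has variance $O_\eta(\widehat f^2)$. The second has second moment $\lesssim\|\delta\|_\infty^2\mu_\eta(\widehat f^2)$. So the conditional variance of $\xi$ is $\lesssim1+W(A)$. Altogether,
\[
\mathbb E_\eta\{\widehat\ell-\ell(\eta)\}^2\lesssim\omega^2(n^{-1/2})\,\mathbb E_\eta\{1+W(A)\}^3\lesssim\omega^2(n^{-1/2}).
\]

\emph{The lower bound.} Let $f$ attain $\omega(n^{-1/2})$. By \eqref{tilt}, the Kullback--Leibler divergence between $P_0^n$ and $P_f^n$ is $n\mu(e^f-1-f)\le C$. Every test between them therefore has an error probability of at least $e^{-C}/4$ (Tsybakov, 2009, Theorem 2.2). The two targets differ by $\omega(n^{-1/2})$, which proves the bound. \qed

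\subsection{Proof of Theorem \ref{thm:ci}}

By compactness and identification,
\begin{equation}\label{ident}
\psi(\rho)=\inf\{\mu(f^4):f\in2\HH,\ \|f\|_\infty\ge\rho\}>0\qquad\text{for every }\rho>0.
\end{equation}

(a) All limits in this part are uniform in $\eta$. By \eqref{pilot} and \eqref{ident}, $\|\delta\|_\infty=o_P(1)$. Treating $\|f\|_\infty<\rho$ and $\|f\|_\infty\ge\rho$ separately in \eqref{e1} and \eqref{e2} gives
\[
0\le nD(\eta)\le W(\rho)+\{CW(A)-cn\psi(\rho)\}_+.
\]
Let $n\to\infty$ and then $\rho\to0$. This shows $nD(\eta)=o_P(1)$. The first inequality in \eqref{pilot} then gives $n\mu_\eta(\delta^4)=o_P(1)$.

Consider all $f\in\HH$ with $n'\widetilde O(f^2)\le q^2$ or $n'O_\eta(f^2)\le q^2$. By \eqref{feasible} and \eqref{ident}, they satisfy $n\mu_\eta(f^2)=O_P(1)$ and $\|f\|_\infty=o_P(1)$, uniformly in $f$. So \eqref{e3} gives, again uniformly,
\[
n|\widetilde O(f^2)-O_\eta(f^2)|\lesssim(\|f\|_\infty+\|\delta\|_\infty)\,n\mu_\eta(f^2)+W(\|f\|_\infty)=o_P(1).
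\]
After multiplication by a factor $1-o_P(1)$, each of the two feasible sets is thus contained in the other. This proves the claim on $\widehat\omega$.

The first inequality in \eqref{remainder} now gives $R=o_P(1)$. On the event $\{\widehat\lambda>0\}$ we have $n'O_\eta(\widehat f^2)=q^2+o_P(1)$, so $\xi$ has conditional variance $q^2+o_P(1)$. The summands \eqref{summand} are bounded by $C\|\widehat f\|_\infty=o_P(1)$. On this event, the Berry--Esseen theorem shows that the conditional distribution function of $\xi/q$ is uniformly within $o_P(1)$ of $\Phi$. By \eqref{expansion},
\[
P_\eta\big[\pm\{\widehat\ell-\ell(\eta)\}>\widehat\omega\big]\le P_\eta\{\widehat\lambda>0,\ \pm(\xi+R)>q^2\}\le\Phi(-q)+o(1).
\]

(b) Suppose that the probability in the statement tends to one along a subsequence. Let $f_n$ attain $\omega_\eta(q/\sqrt n)$. Passing to a further subsequence, assume $nO_\eta(f_n^2)\to s^2$ with $0\le s\le q$.

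By \eqref{ident}, $\|f_n\|_\infty\to0$. After moving constants between components, each component of $f_n$ also tends to zero uniformly. Fix $\vartheta'\in(\vartheta,\tau)$. Then $\eta_\pm=\eta\pm\vartheta'f_n$ belongs to $\HH$ for large $n$.

Put $\zeta_n=\sum_{i=1}^n\int f_n(X_i)\{\mathrm dN_i-\alpha(X_i)Y_i\dd t\}$. Under $P_\eta$, Lindeberg's theorem gives $\zeta_n\to N(0,s^2)$ in distribution. By \eqref{tilt},
\[
\log\frac{\mathrm dP^n_{\eta_\pm}}{\mathrm dP^n_\eta}=\pm\vartheta'\zeta_n-\tfrac12\vartheta'^2s^2+o_P(1),
\]
because the nonlinear term has variance $\lesssim n\mu(f_n^4)\to0$. By Le Cam's lemmas, $P^n_{\eta_\pm}$ are contiguous to $P^n_\eta$, and $\zeta_n\to N(\pm\vartheta's^2,s^2)$ under them. The smallest sum of error probabilities of a test between $\eta_-$ and $\eta_+$ therefore tends to $2\Phi(-\vartheta's)>2\Phi(-q)$.

Now decide for $\eta_+$ when $\underline\ell_n>\ell(\eta_-)$. The error probability under $\eta_-$ is at most $\Phi(-q)+o(1)$. Under $\eta_+$, contiguity shows that the interval is shorter than $\ell(\eta_+)-\ell(\eta_-)$ with probability tending to one. An error then implies $\overline\ell_n<\ell(\eta_+)$, which has probability at most $\Phi(-q)+o(1)$. This is a contradiction. \qed

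\subsection{Proof of Theorem \ref{thm:lexis}}

By Theorem~\ref{thm:risk}, it suffices to show that $\omega(n^{-1/2})\asymp M_n^{-\beta}$.

\emph{Two bounds on $\Psi$.} The number $\Psi(s)$ is the variance of $e^{isa}$ under $\nu$. Since $|a|\le1$, the function $\sqrt\Psi$ is $1$-Lipschitz and at most one. Hence
\begin{equation}\label{psi1}
\int_s^{s+1}\Psi^{-3/2}\ge\int_0^1\{\sqrt{\Psi(s)}+u\}^{-3}\dd u\ge\frac3{8\Psi(s)}.
\end{equation}
For independent $a,\bar a$ with law $\nu$ we also have $2\Psi(s)=\mathbb E|e^{is(a-\bar a)}-1|^2$. It follows that $\sqrt{\Psi(s-s')}\le\sqrt{\Psi(s)}+\sqrt{\Psi(s')}$, and that $\Psi(u)\gtrsim u^2$ for $|u|\le1$. Let $s_m$ minimize $\Psi$ on $[m,m+1]$. On this interval $\sqrt{\Psi(s)}\gtrsim\sqrt{\Psi(s_m)}+|s-s_m|$, so
\begin{equation}\label{psi2}
\int_m^{m+1}\Psi^{-3/2}\lesssim\frac1{\Psi(s_m)}.
\end{equation}

\emph{Upper bound.} Let $f\in\HH$ with $\mu(f^2)\le\varepsilon^2$. Move constants into $f_0$ so that $f_1$ has mean zero on $J$ and $f_2,\dots,f_d$ integrate to zero. The H\"older norms stay bounded. Put $e(a)^2=\int_0^1\{f_0(t)+f_1(t+a)\}^2\dd t$. By [A3] and orthogonality,
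\begin{equation}\label{split}
\int e(a)^2\nu(\mathrm da)+\sum_{j\ge2}\|f_j\|_2^2\lesssim\varepsilon^2.
\end{equation}
The intervals $[0,\min(y_1,p/3)]$ and $[\max(y_2-1,2p/3),p]$ have positive $\nu$-mass. They therefore contain points $a'$ and $a''$, respectively, with $e(a')+e(a'')\lesssim\varepsilon$. Put $h=a''-a'\in[p/3,1]$ and $I=[a',1+a'']\supset J$. Then
\begin{equation}\label{almost}
\int_{a'}^{1+a'}\{f_1(y+h)-f_1(y)\}^2\dd y\lesssim\varepsilon^2.
\end{equation}

We replace $f_1$ by a periodic function. Let $\chi$ be the convolution of $1_{[a',a'']}$ with a fixed infinitely differentiable density supported in $[0,1]$. It is supported in $I$, and $\sum_{l\in\mathbb Z}\chi(y+lh)=1$. The function $F(y)=\sum_l(\chi f_1)(y+lh)$ has period $h$ and bounded H\"older norm. For $y\in I$,
\[
F(y)-f_1(y)=\sum_l\chi(y+lh)\{f_1(y+lh)-f_1(y)\}.
\]
There are boundedly many nonzero terms, and each telescopes into boundedly many differences of the form in \eqref{almost}. Hence
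\begin{equation}\label{periodic}
\|F-f_1\|_{L^2(I)}\lesssim\varepsilon.
\end{equation}

For any $a\in[0,p]$, the set of $t\in[0,1]$ with $t+a\in I$ is an interval of length at least $h$. This uses $p\le1$. Thus
\[
\int_0^h\{F(t+a)-F(t+a')\}^2\dd t\lesssim\varepsilon^2+e(a)^2.
\]
Integrate over $\nu(\mathrm da)$ and apply Parseval's identity. Since $\int|e^{isa}-e^{isa'}|^2\nu(\mathrm da)\ge\Psi(s)$, the Fourier coefficients $F_m$ of $F$ satisfy
\begin{equation}\label{parseval}
\sum_{m\in\mathbb Z}|F_m|^2\,\Psi(2\pi m/h)\lesssim\varepsilon^2.
\end{equation}

For an integer $M\ge1$, let $V_MF$ be the de la Vall\'ee Poussin mean of $F$. It keeps $F_0$, multiplies the other coefficients by numbers in $[0,1]$, and removes those with $|m|>2M$. Jackson's theorem gives $\|F-V_MF\|_\infty\lesssim M^{-\beta}$ (DeVore and Lorentz, 1993). By the Cauchy--Schwarz inequality, \eqref{parseval} and \eqref{psi1},
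\[
\|V_MF-F_0\|_\infty\lesssim\varepsilon\Big\{\sum_{m=1}^{2M}\frac1{\Psi(2\pi m/h)}\Big\}^{1/2}\lesssim\varepsilon\,G(C_1M)^{1/2},\qquad C_1=1+\frac{12\pi}p.
\]
Apply \eqref{interp} to $F-f_1$ and use $G(C_1M)\ge M$. Since $f_1$ has mean zero on $J$, we obtain
\begin{equation}\label{sup}
\sup_I|f_1|\lesssim M^{-\beta}+\varepsilon\,G(C_1M)^{1/2}.
\end{equation}
Take $\varepsilon=n^{-1/2}$. If $M_n\ge C_1+1$, choose $M=\lfloor(M_n-1)/C_1\rfloor$. Then $G(C_1M)<n(M_n-1)^{-2\beta}$, and \eqref{sup} gives $\ell(f)\lesssim M_n^{-\beta}$. For smaller $M_n$ this bound is trivial.

\emph{Lower bound.} Let $M=M_n$. Choose probability weights $w_m$ proportional to $1/\Psi(s_m)$, $1\le m<M$. If some $\Psi(s_m)$ vanishes, put all the weight there instead. By \eqref{psi2}, $\sum_mw_m^2\Psi(s_m)\lesssim M^{2\beta}/n$. Define
\[
f_1(y)=cM^{-\beta}\sum_mw_m\cos\{s_m(y-x)\},\qquad f_0(t)=-\int f_1(t+a)\nu(\mathrm da),
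\]
and let the other components be zero. For small $c$ we have $f\in\HH$. Moreover,
\[
f_0(t)+f_1(t+a)=cM^{-\beta}\operatorname{Re}\sum_mw_me^{is_m(t-x)}\{e^{is_ma}-\widehat\nu(s_m)\}.
\]
Because $s_m\in[m,m+1]$, we have $\int_0^1|\sum_mu_me^{is_mt}|^2\dd t\lesssim\sum_m|u_m|^2$ for all complex $u_m$. Indeed, if $1_{[0,1]}$ is bounded by a Gaussian function, the resulting Gram matrix has bounded row sums. Hence, for small $c$,
\[
\mu(f^2)\le Cc^2M^{-2\beta}\sum_mw_m^2\Psi(s_m)\le1/n.
\]
For $s\ge1$, the mean of $\cos\{s(y-x)\}$ over $J$ is at most $\sup_{u\ge|J|/2}|\sin u|/u<1$. So $\ell(f)\gtrsim M^{-\beta}$.

\emph{The criterion.} Since $G(M)\ge M-1$, we always have $M_n\lesssim n^{1/(2\beta+1)}$. The reverse inequality holds if $G(M)=O(M)$. Conversely, suppose that $M_n\gtrsim n^{1/(2\beta+1)}$. Every $n\le M^{2\beta}G(M)$ has $M_n\le M$, and hence $n\lesssim M^{2\beta+1}$. This forces $G(M)=O(M)$. \qed

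\subsection{Proof of Corollary \ref{cor:polya}}

For $k=2$ we have $\Psi(2\pi/p)=0$, so $M_n$ is bounded by \eqref{psi1}. Let $k\ge3$. Since $a_1=0$, we have $\sqrt{\Psi(s)}\asymp\max_g|e^{isa_g}-1|$. For an integer $m$ and $|u|\le1/2$ this gives
\[
\sqrt{\Psi\{2\pi(m+u)/p\}}\asymp|u|+\|m\theta\|.
\]
Put $\Sigma(M)=\sum_{1\le m\le M}\|m\theta\|^{-2}$. Integrating over $u$ shows that $\Sigma(cM)\lesssim G(M)\lesssim\Sigma(M)$ for large $M$. With $Q(r)=\#\{1\le m\le M:\|m\theta\|\le r\}$,
\[
\Sigma(M)=\int_0^\infty2r^{-3}Q(r)\dd r.
\]

Divide the torus into $\lceil1/r\rceil^{k-2}$ equal boxes. The pigeonhole principle gives $Q(r)\ge M(r/2)^{k-2}-1$ for $r\le1$. Integrating over $2(2/M)^{1/(k-2)}\le r\le1$ yields $\Sigma(M)\gtrsim M^2$, $M\log M$ and $M$ in the three cases.

Now let $\theta$ have type $\gamma$. Then $Q(r)=0$ for $r<cM^{-\gamma}$. Distinct integers $m\ge0$ with $\|m\theta\|\le r$ differ by at least $cr^{-1/\gamma}$, so
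\begin{equation}\label{count}
Q(r)\lesssim Mr^{1/\gamma}.
\end{equation}
Together with $Q\le M$, this gives $\Sigma(M)\lesssim M^2$, $M\log M$ and $M$ for $\gamma=1$, $\gamma=1/2$ and $\gamma<1/2$. Theorem~\ref{thm:lexis} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:escape}}

In the proof of Theorem~\ref{thm:lexis} we may now take $a'=0$ and $a''=p$, so that $I=[0,1+p]$. Also $G(M)\lesssim M$. Letting $\varepsilon\to0$ and then $M\to\infty$ in \eqref{split} and \eqref{sup} shows that the scheme is identifying.

For almost every $x$, the countable set $x+\sum_ga_g\mathbb Z$ avoids $0$ and $1$, and its points in $(0,1)$ are Lebesgue points of every $o_g$. Fix such an $x$ and work on its connected component in the graph. For an edge $e$, write $t_e$, $y_e$ and $o_e$ for its time, age and weight.

Dirichlet's principle (Lyons and Peres, 2016, Chapter 2), with the sign of $\varphi$ reversed at the time vertices, states that
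\begin{equation}\label{dirichlet}
\Gamma:=O_1(x)\pi(x)=\inf_\varphi\mathcal E(\varphi),\qquad\mathcal E(\varphi)=\sum_eo_e\{\varphi(t_e)+\varphi(y_e)\}^2.
\end{equation}
The infimum is over finitely supported $\varphi$ that equal one at age $x$. By truncation we may require $|\varphi|\le1$. Put $b=\varepsilon^{2/(2\beta+1)}$. The scaling $g\mapsto s^\beta g(\cdot/s)$ shows that, for any $w>0$,
\begin{equation}\label{scale}
\sup\Big\{g(0):[g]_\beta\le L,\ w\int g^2\le1\Big\}=Kw^{-\beta/(2\beta+1)}.
\end{equation}

\emph{Lower bound.} The supremum in \eqref{scale} is unchanged if we require compact support and strict inequalities. Indeed, an admissible $g$ has bounded derivatives of orders $0,\dots,\lceil\beta\rceil-1$. Multiplying it by a smooth cutoff dilated by $s$ therefore raises $[g]_\beta$ by at most $o(1)$ as $s\to\infty$. We can then shrink $g$ slightly.

Fix $\varphi$ as above, and a compactly supported $g$ with $[g]_\beta<L$ and $\mathcal E(\varphi)\int g^2<1$. Put
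\[
f_1(y)=b^\beta\sum_{\text{ages }v}\varphi(v)\,g\{(y-v)/b\},
\]
define $f_0$ in the same way from the time vertices, and let the other components be zero. The finitely many bumps shrink around fixed distinct points, so $f\in\HH$ for small $b$. By the choice of $x$,
\[
O_\eta(f^2)=\varepsilon^2\Big\{\mathcal E(\varphi)\int g^2+o(1)\Big\},\qquad\ell(f)=b^\beta\{g(0)+o(1)\}.
\]
Hence $\liminf\omega_\eta(\varepsilon)/b^\beta\ge K\Gamma^{-\beta/(2\beta+1)}$. The left side is finite by \eqref{sup}, so $\Gamma>0$.

\emph{Concentration of the extremal functions.} Let $f$ attain $\omega_\eta(\varepsilon)$, normalized as in the proof of Theorem~\ref{thm:lexis}. Then $\ell(f)=f_1(x)$. Inequality \eqref{sup} with $M\asymp1/b$ gives $\|f_1\|_\infty\lesssim b^\beta$. Since $e(0)\lesssim\varepsilon$, inequality \eqref{interp} gives the same bound for $f_0$. We claim that for every $\tau>0$ and all small $\varepsilon$,
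\begin{equation}\label{tight}
\operatorname{Leb}\{|f_j|>\tau b^\beta\}\le C_\tau b,\qquad j=0,1.
\end{equation}

Write $V_MF-F_0=F'+F''$, where $F'$ collects the frequencies with $\|m\theta\|>r$. By \eqref{parseval}, $\|F'\|_{L^2(I)}\lesssim\varepsilon/r$. By \eqref{parseval} and \eqref{count},
\[
\|F''\|_\infty^2\lesssim\varepsilon^2\sum_{1\le m\le2M,\ \|m\theta\|\le r}\|m\theta\|^{-2}\lesssim\varepsilon^2Mr^{1/\gamma-2}.
\]
Take $M=\lceil C_2/b\rceil$ with $C_2$ large, and then take $r$ small, both depending on $\tau$ but not on $\varepsilon$. This makes $\|F-V_MF+F''\|_\infty\le\tau b^\beta/4$.

With \eqref{periodic}, we find that $f_1-F_0$ is the sum of a function bounded by $\tau b^\beta/4$ and a function of $L^2$-norm at most $C_\tau\varepsilon$. Since $f_1$ has mean zero on $J$, we have $|F_0|\le\tau b^\beta/4+C_\tau\varepsilon$. As $\varepsilon^2=b^{2\beta+1}$, Chebyshev's inequality proves \eqref{tight} for $j=1$. The case $j=0$ follows from $e(0)\lesssim\varepsilon$.

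\emph{Upper bound.} Take a sequence $\varepsilon\to0$ along which $\omega_\eta(\varepsilon)/b^\beta$ tends to its upper limit. For each vertex $v$ consider $u\mapsto b^{-\beta}f_j(v+bu)$, with $j=0$ for times and $j=1$ for ages. These functions are uniformly bounded and have seminorm at most $L$, so they are uniformly Lipschitz. Along a diagonal subsequence they converge locally uniformly to functions $g_v$ on $\mathbb R$ with $[g_v]_\beta\le L$.

Restrict the inequality $O_\eta(f^2)\le\varepsilon^2$ to the time windows $|t-t_e|\le Ub$ of finitely many edges, each within its own cohort. These sets are disjoint for small $b$. By \eqref{split}, $\sum_{j\ge2}f_j$ has squared norm $O(b\varepsilon^2)$ on them. Divide by $\varepsilon^2$, pass to the limit, and then let $U$ and the set of edges grow. This gives
\begin{equation}\label{fatou}
\int_{\mathbb R}\sum_eo_e\{g_{t_e}(u)+g_{y_e}(u)\}^2\dd u\le1.
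\end{equation}

Fix $u$ and $\tau>0$. For small $\varepsilon$, each vertex with $|g_v(u)|>2\tau$ contributes its own interval of length $\gtrsim\tau b$ to a set in \eqref{tight}. So there are only finitely many such vertices, and $\varphi(v)=\operatorname{sign}\{g_v(u)\}\,(|g_v(u)|-2\tau)_+$ has finite support. Soft thresholding is odd and $1$-Lipschitz, so it does not increase $\mathcal E$. By \eqref{dirichlet}, the integrand in \eqref{fatou} is at least $\Gamma(|g_x(u)|-2\tau)_+^2$.

Letting $\tau\to0$ gives $\Gamma\int g_x^2\le1$. By \eqref{scale},
\[
\limsup_{\varepsilon\to0}\omega_\eta(\varepsilon)/b^\beta=g_x(0)\le K\Gamma^{-\beta/(2\beta+1)}.
\]

\emph{The oracle.} For the lower bound, let $\varphi$ be the indicator of age $x$, for which $\mathcal E(\varphi)=O_1(x)$. For the upper bound, a feasible function of age alone has $L^2$-norm $\lesssim\varepsilon$. Its mean on $J$ is thus $o(b^\beta)$, and its supremum is $O(b^\beta)$ by \eqref{interp}. Rescaling at $x$ as above gives $O_1(x)\int g_x^2\le1$, and \eqref{scale} applies. \qed

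\section*{References}
\begingroup\small\parindent0pt\parskip4pt

Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.

Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86.

Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65.

Br\'emaud, P. (1981). \emph{Point Processes and Queues}. Springer.

De Canditiis, D. and Pensky, M. (2006). Simultaneous wavelet deconvolution in periodic setting. \emph{Scand. J. Statist.} 33.

DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19.

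Efron, B. (2002). The two-way proportional hazards model. \emph{J. R. Stat. Soc. B} 64.

Hiabu, M., Mammen, E., Mart\'inez-Miranda, M. D. and Nielsen, J. P. (2021). Smooth backfitting of proportional hazards with multiplicative components. \emph{J. Amer. Statist. Assoc.} 116. arXiv:1707.04622.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49.

Huang, J. (1999). Efficient estimation of the partly linear additive Cox model. \emph{Ann. Statist.} 27.

Huber, P. J. (1968). Robust confidence limits. \emph{Z. Wahrsch. Verw. Gebiete} 10.

Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data. \emph{Econometrica} 87.

Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. \emph{Ann. Statist.} 32.

Keiding, N. (1990). Statistical inference in the Lexis diagram. \emph{Phil. Trans. R. Soc. A} 332.

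Lee, Y. K., Mammen, E., Nielsen, J. P. and Park, B. U. (2015). Asymptotics for in-sample density forecasting. \emph{Ann. Statist.} 43.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{Proceedings of COLT}.

Lin, H., He, Y. and Huang, J. (2016). A global partial likelihood estimation in the additive Cox proportional hazards model. \emph{J. Statist. Plann. Inference} 169.

Linton, O. B., Nielsen, J. P. and van de Geer, S. (2003). Estimating multiplicative and additive hazard functions by kernel methods. \emph{Ann. Statist.} 31.

Lyons, R. and Peres, Y. (2016). \emph{Probability on Trees and Networks}. Cambridge University Press.

Mammen, E., Linton, O. and Nielsen, J. P. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. \emph{Ann. Statist.} 27.

Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

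Schmidt, W. M. (1980). \emph{Diophantine Approximation}. Springer.

Stone, C. J. (1985). Additive regression and other nonparametric models. \emph{Ann. Statist.} 13.

Tjur, T. (1991). Block designs and electrical networks. \emph{Ann. Statist.} 19.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\endgroup
\end{document}
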